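# Sparse treatment rules with only a propensity model: the minimax rate and a conditional computational barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse concordance-assisted learning (Liang et al., 2018) is designed to need no model except one for the propensity score, but its theory treats that score as known. We determine the cost of estimating it. Suppose that the treatment contrast is linear with $q$ nonzero coefficients, the propensity score is logistic with an $s$-sparse coefficient vector of bounded norm, and the baseline outcome is unrestricted apart from moment bounds. Suppose also that the $p\ge n^2$ covariates are sub-Gaussian and well conditioned, and that $(q+s)\log p\le n^{1-\eta}$. Then the minimax rate, for both the prescriptive index and the regret of the treatment rule, is
$$r_*=\sqrt{\frac{q\log p}{n}}+\frac{s\log p}{n}.$$
In polynomial time we attain
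$$r_{\rm poly}=\sqrt{\frac{q\log p}{n}}+\min\Big\{\sqrt q\,\frac{s\log p}{n},\ \sqrt{\frac{s\log p}{n}}\Big\}.$$
When $q$, $s$ and $p$ are powers of $n$, the hypergraph planted clique conjecture implies that no polynomial-time method improves on $r_{\rm poly}$ by a power of $n$. The ordinary planted clique conjecture suffices in part of the range where the two rates differ. Both upper bounds extend to an unknown monotone link when the covariates are Gaussian.

**Keywords:** optimal treatment regime, concordance-assisted learning, observational study, minimax rate, planted clique.

## 1. Introduction

A treatment regime uses a patient's covariates to choose a treatment. Learning one from observational data involves three unknown functions. The contrast measures the benefit of treatment, the propensity score describes how treatment was assigned, and the baseline gives the outcome without treatment. With many covariates, sparse models may be reasonable for the first two. The baseline reflects everything that affects prognosis, and it may be impossible to estimate.

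Methods for estimating a regime include penalized regression (Qian and Murphy, 2011), value search (Zhang et al., 2012), outcome weighted learning (Zhao et al., 2012) and high-dimensional A-learning (Shi et al., 2018). Fan et al. (2017) first rank patients by a linear index that maximizes concordance, and then choose a threshold. Liang et al. (2018) made this approach convex and sparse. For a $q$-sparse target and a known propensity score, they obtained an error bound of order $q^2\sqrt{(\log p)^3/n}$. They stress that only the propensity score needs a model, and in their observational simulations they fit it by the lasso. That step is outside their theory. Peng et al. (2026) allow an estimated score in concordance learning, in fixed dimension.

The usual protection against nuisance error is an orthogonal loss (Nie and Wager, 2021; Athey and Wager, 2021; Kennedy, 2023; Foster and Syrgkanis, 2023). The resulting bounds contain the product of the errors in the propensity score and the outcome regression. If the baseline cannot be estimated, the second factor does not vanish, and an $s$-sparse propensity score contributes $\sqrt{s\log p/n}$. For the average treatment effect, a single number, Wang and Shah (2024) reduce this contribution to $s\log p/n$ without an outcome model. For the whole contrast, minimax rates have been studied under smoothness assumptions (Kennedy et al., 2024; Liu and Neykov, 2026).

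In this paper we find how well a high-dimensional treatment rule can be learned when the propensity score is the only nuisance with a model. The setting is a sparse linear contrast, a sparse logistic propensity score and a well-conditioned sub-Gaussian design in ultra-high dimension; the conditions are (A1)–(A5) below. A randomized trial would give the rate $\sqrt{q\log p/n}$. The observational rates compare with it as follows.

| Procedure | Index error and regret | Matches the trial rate when |
|---|---|---|
| Uncorrected propensity weights | $\sqrt{(q+s)\log p/n}$ | $s\lesssim q$ |
| Our polynomial-time procedure | $r_{\rm poly}$ | $s\lesssim\max\{q,\sqrt{n/\log p}\}$ |
| Our procedure with time $p^{O(q)}$ | $r_*$ | $s\lesssim\sqrt{qn/\log p}$ |

We prove that $r_*$ is minimax. Under the hypergraph planted clique conjecture, and with $q,s,p$ powers of $n$, we also prove that the exponent of $r_{\rm poly}$ is optimal among polynomial-time methods, including those that return nonlinear rules. For example, take $q=n^{1/3}$ and $s=n^{2/3}$, and ignore logarithms. The data then allow regret $n^{-1/3}$, as in a trial, but efficient methods reach only $n^{-1/6}$. The gap comes from not knowing the propensity score, since a convex program attains the trial rate when the score is known.

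Our bias correction adapts that of Wang and Shah (2024), which is related to residual balancing (Athey et al., 2018). We make it uniform over exponentially many test functions and combine it with a Dantzig selector (Candès and Tao, 2007). The resulting trade-off between time and accuracy resembles that of Ding et al. (2024) for sparse principal components. The statistical lower bound uses a sparse mixture, as in Cai and Guo (2017). The computational lower bound follows the reduction method of Berthet and Rigollet (2013), Ma and Wu (2015), Gao et al. (2017) and Brennan and Bresler (2020). Its main new ingredient is a family of studies in which confounding exactly masks a linear treatment effect, the propensity score is exactly logistic, and the data can be simulated without knowing which covariates matter.

Section 2 describes the estimators, and Section 3 bounds their errors. Section 4 gives the two lower bounds. All proofs are in the appendices.

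## 2. Method

We first fix notation and define the target. We then correct the propensity weights and use them to estimate the index and the threshold.

### 2.1 Notation

We observe $n$ independent copies of $(X,A,Y)$. The covariate vector $X\in\mathbb R^p$ has first coordinate $1$, the treatment $A$ is in $\{0,1\}$, and larger outcomes $Y$ are better. We assume consistency and no unmeasured confounding. Write
$$\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E(Y\mid X=x,A=a),\qquad D=\mu_1-\mu_0 .$$
For a function $g$, let $\Psi(g)=E\{D(X)g(X)\}$. A rule is a function $g$ with values in $\{0,1\}$. Its regret is the mean outcome lost relative to the best possible rule,
$$\mathcal R(g)=E\max\{D(X),0\}-\Psi(g).$$

Let $\Sigma=E(XX^T)$, and let $\|z\|_{(k)}$ be the Euclidean norm of the $k$ largest coordinates of $z$ in absolute value. We split the sample into six folds of size $\lfloor n/6\rfloor$. The average over fold $j$ is $P_j$, and $\hat\Sigma=P_3(XX^T)$. Running times count real arithmetic operations and random draws, and convex programs are treated as solved exactly.

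### 2.2 Concordance-assisted learning overview

With a prime denoting an independent patient, the concordance of an index is
$$\mathcal C(\beta)=E\big[\{D(X)-D(X')\}I(\beta^TX>\beta^TX')\big].$$
The pseudo-outcome $w=Y(A-\pi)/\{\pi(1-\pi)\}$ has conditional mean $D(X)$. Liang et al. (2018) replace the indicator by a hinge loss weighted by $(w-w')_+$, and assume that the population minimizer is sparse.

We use the quadratic pairwise loss $E\{w-w'-\beta^T(X-X')\}^2$, because its minimizer depends on $w$ only through $D$. This minimizer has the same slopes as
$$\beta^*=\Sigma^{-1}E\{XD(X)\},$$
which we take as the prescriptive index. Thresholding $\beta^{*T}X$ gives an optimal rule in each of the following cases.

**(L)** The contrast is linear, so that $D(X)=\beta^{*T}X$.

**(G)** The nonconstant covariates are jointly Gaussian, and $D(X)=Q(Z)$ for a standardized linear index $Z$ and a nondecreasing function $Q$.

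In case (G), $\beta^{*T}X=ED(X)+b_QZ$ with $b_Q=E\{ZQ(Z)\}\ge0$, because the part of $X$ uncorrelated with $Z$ is independent of $Z$ (Brillinger, 1982). All six high-dimensional simulation models of Liang et al. (2018) are of type (G).

### 2.3 Corrected propensity weights

On fold 1, fit $\hat\gamma$ by minimizing the average logistic loss plus $C_0\sqrt{\log p/n}\,\|\gamma\|_1$. Let $\hat\pi$ be the fitted propensity score, and put
$$\hat h=\hat\pi(1-\hat\pi),\qquad \hat w=Y(A-\hat\pi)/\hat h,\qquad \tilde Y=\hat w(A-\hat\pi).$$
For a patient outside fold 1, direct calculation gives
$$E(\hat w\mid X)=D+(\pi-\hat\pi)m,\qquad E(\tilde Y\mid X)=\hat hm+(\pi-\hat\pi)m_1, \tag{1}$$
where
$$m=\frac{\mu_1}{\hat\pi}+\frac{\mu_0}{1-\hat\pi},\qquad m_1=\frac{(1-\hat\pi)\mu_1}{\hat\pi}-\frac{\hat\pi\mu_0}{1-\hat\pi}.$$
To first order, the bias of $\hat wg(X)$ for $\Psi(g)$ depends on $m$ only through the vector $E(\hat hmgX)$. By (1), we can estimate this vector without estimating $m$.

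Let $\mathcal G$ be a family of at most $e^t$ functions. For each $g\in\mathcal G$, choose one weight $\omega_i$ for each patient in fold 3 by solving
$$\min_\omega P_3\omega^2\quad\text{subject to}\quad \big\|P_3(\omega\hat hX)-P_2(\tilde YgX)\big\|_{(s)}\le\tau=C_1\sqrt{\frac{t+s\log p}{n}}. \tag{2}$$
The corrected estimate is
$$\hat\Psi(g)=P_3\{\hat wg-\omega(A-\hat\pi)\}. \tag{3}$$
The constraint in (2) is convex and can be checked by sorting, so each $\hat\Psi(g)$ takes polynomial time. Here and below, an infeasible program returns zero.

### 2.4 Estimating the index and the threshold

For $k\ge1$, take all nonzero integer vectors in $[-2k,2k]^p$ with at most $k$ nonzero entries. Scale them to unit length and call the resulting set $\mathcal U_k$. For $1\le k\le q$, apply (3) to the functions $g_u(x)=u^Tx$, $u\in\mathcal U_k$, with $t=2k\log p$. Let $\hat\beta_k$ minimize $\|\beta\|_1$ subject to
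$$\max_{u\in\mathcal U_k}|\hat\Psi(g_u)-u^T\hat\Sigma\beta|\le\tau_k=C_2\Big(\sqrt{\frac{k\log p}{n}}+\frac{s\log p}{n}\Big). \tag{4}$$
This takes time $p^{O(k)}$. We also use the uncorrected polynomial-time estimator $\tilde\beta$, which minimizes $\|\beta\|_1$ subject to
$$\|P_3(\hat wX)-\hat\Sigma\beta\|_{(q)}\le C_2\sqrt{(q+s)\log p/n}. \tag{5}$$

Given either estimate $\hat\beta$, consider the rules $I(\hat\beta^Tx>z)$, where $z$ is $0$, $\pm\infty$, or a value of $\hat\beta^TX_i$ in fold 4. Compute (3) for these rules with $t=2\log n$, using folds 5 and 6 in place of folds 2 and 3. The final rule $\hat g$ is the one with the largest $\hat\Psi$.

## 3. Error bounds

Fix $\eta\in(0,1)$ and a sufficiently large constant $K$. We use the following conditions, with $q,s\ge1$.

**(A1)** For every unit vector $u$, $\|u^TX\|_{\psi_2}\le K$ and $u^T\Sigma u\ge1/K$.

**(A2)** $\pi(x)=\{1+\exp(-\gamma^Tx)\}^{-1}$, with $\|\gamma\|_0\le s$ and $\|\gamma\|_2\le K$.

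**(A3)** $(E|Y|^r)^{1/r}\le Kr^K$ for all $r\ge1$.

**(A4)** $\|\beta^*\|_0\le q$.

**(A5)** $p\ge n^2$ and $(q+s)\log p\le n^{1-\eta}$.

In (A1), $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The covariate law is unknown, and neither $\Sigma$ nor its inverse need be sparse. Condition (A2) allows the propensity score to approach 0 and 1, as it does with Gaussian covariates. Condition (A3) is the only restriction on the baseline. Condition (A5) specifies the ultra-high-dimensional regime.

Throughout, $n$ is sufficiently large, and $C,c>0$ depend only on $K$ and $\eta$. The tuning constants $C_0,C_1,C_2$ are chosen large enough in that order, and also depend only on $K$ and $\eta$. Put $\delta=\gamma-\hat\gamma$.

**Lemma 1:** *Assume (A1), (A2) and (A5). With probability at least $1-C/n$,*
$$\|\delta\|_2\le C\sqrt{s\log p/n},\qquad \|\delta\|_1\le4\sqrt s\,\|\delta\|_2,$$
*and $\Delta^T\hat\Sigma\Delta\ge c\|\Delta\|_2^2$ whenever $\|\Delta\|_1\le4\sqrt{q+s}\,\|\Delta\|_2$.*

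**Lemma 2:** *Assume (A1)–(A3) and (A5), and let $\log n\le t\le3n^{1-\eta}$. Let $\mathcal G$ consist of at most $e^t$ functions with $\|g(X)\|_{\psi_2}\le K$, chosen without using folds 2 and 3. With probability at least $1-C/n$,*
$$\max_{g\in\mathcal G}|\hat\Psi(g)-\Psi(g)|\le C\Big(\sqrt{\frac tn}+\frac{s\log p}{n}\Big).$$

The second term does not grow with the family. Correcting each coordinate separately incurs this term $q$ times in the Euclidean norm, whereas correcting every sparse direction incurs it once.

**Theorem 3:** *Assume (A1)–(A5), and let $1\le k\le q$. With probability at least $1-C/n$,*
$$\|\hat\beta_k-\beta^*\|_2\le C\Big(\sqrt{\frac{q\log p}{n}}+\sqrt{\frac qk}\,\frac{s\log p}{n}\Big),\qquad \|\tilde\beta-\beta^*\|_2\le C\sqrt{\frac{(q+s)\log p}{n}} .$$

Thus $\hat\beta_q$ attains $r_*$. Using $\hat\beta_1$ when $qs\log p\le n$, and $\tilde\beta$ otherwise, attains $r_{\rm poly}$ in polynomial time. If $\pi$ is known, we can take $\hat\pi=\pi$ and drop $s$ from (5), and the same proof gives the trial rate.

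**Theorem 4:**

*(a) Assume (A1)–(A5), and either (L) or (G). With probability at least $1-C/n$, the regret of $\hat g$ satisfies the same bound as the index from which it is built in Theorem 3.*

*(b) Assume only (A1)–(A3) and (A5). Exhaustive search yields $q$-sparse vectors $\beta^{\rm v}$ and $\beta^{\rm c}$ such that, with probability at least $1-C/n$,*
$$\mathcal R\{I(\beta^{{\rm v}T}x>0)\}\le\inf_{\|\beta\|_0\le q}\mathcal R\{I(\beta^Tx>0)\}+Cr_*,\qquad \mathcal C(\beta^{\rm c})\ge\sup_{\|\beta\|_0\le q}\mathcal C(\beta)-Cr_* .$$

Part (b) needs no model for either the contrast or the baseline.

## 4. Lower bounds

Let $\mathcal P(q,s)$ be the set of laws satisfying (A1)–(A4) and (L). On this class,
$$\mathcal R\{I(\hat\beta^Tx>0)\}\le E|(\hat\beta-\beta^*)^TX|\le C\|\hat\beta-\beta^*\|_2, \tag{6}$$
where the expectation is over a new patient. A lower bound for regret therefore gives one for the index.

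### 4.1 A masked treatment effect

Take unit vectors $u\in\mathbb R^{p_1}$ and $v\in\mathbb R^{p_2}$, with $1+p_1+p_2\le p$, and numbers $\lambda,\rho\in(0,1/4]$. Draw the following independently:

- $U$, uniform on $\{-1,1\}^{p_1}$ and conditioned on $\lambda|u^TU|\le1$;
- a fair sign $T$, which sets $A=(1+T)/2$;
- $Y\sim N(0,1)$ and $W\sim N(0,I_{p_2})$.

Define
$$a=\lambda u^TU,\qquad \xi=aY+\rho T(1+a^2),\qquad V=\xi v+W. \tag{7}$$
Let $X=(1,U,V)$, padded to length $p$ with independent standard normal variables. Call the law of $(X,A,Y)$ $P_{u,v}$.

This is only a way to sample the observed data. To obtain an unconfounded study with the same law, draw the potential outcome for each arm from the conditional law of $Y$ given $X$ and that arm, independently of $A$ given $X$.

**Lemma 5:** *If $\|u\|_0\le q$ and $\|v\|_0\le s$, then $P_{u,v}\in\mathcal P(q,s)$, with*
$$\log\frac{\pi(X)}{1-\pi(X)}=2\rho\,v^TV,\qquad D(X)=-2\rho\lambda\,u^TU .$$

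The treatment effect depends on $U$, yet $U$, $A$ and $Y$ are mutually independent. All evidence for the effect lies in their dependence on the confounders $V$.

**Theorem 6:** *Assume (A5). For every estimated rule $\hat g$,*
$$\sup_{P\in\mathcal P(q,s)}P\{\mathcal R(\hat g)\ge cr_*\}\ge1/3 .$$
*The same holds with $\|\hat\beta-\beta^*\|_2$ in place of $\mathcal R(\hat g)$, for every estimator $\hat\beta$.*

### 4.2 Polynomial-time methods

In a random $d$-uniform hypergraph on $N$ vertices, each set of $d$ vertices is an edge independently with probability $1/2$. In the planted version, we choose $\kappa$ vertices uniformly and add every edge among them.

**Conjecture PC$_d$:** *If $\kappa\le N^{1/2-\epsilon}$ for some fixed $\epsilon>0$, no randomized polynomial-time test between these two laws has type I and type II errors summing to at most $1/3$ for all large $N$.*

The case $d=2$ is the planted clique conjecture. The hypergraph planted clique conjecture asserts PC$_d$ for every fixed $d$ (Zhang and Xia, 2018; Luo and Zhang, 2020; Brennan and Bresler, 2020).

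The next lemma turns a planted structure into a study, and recovers the structure from a good treatment rule.

**Lemma 7:** *Let $S\subset\{1,\dots,p_1\}$ and $S'\subset\{1,\dots,p_2\}$ be unknown sets of known sizes $q'$ and $s'$. Suppose that $q's'\le n$, $p_1\le n$ and $1+p_1+p_2\le p\le n^{O(1)}$. Let $M$ be at least a fixed positive power of $n$, and set*
$$u=\frac{1_S}{\sqrt{q'}},\qquad v=\frac{1_{S'}}{\sqrt{s'}},\qquad \rho=\frac1M\sqrt{\frac{s'}n},\qquad \lambda=\frac1M\sqrt{\frac{q's'}n}.$$
*For $J\subset\{1,\dots,p_1\}$ and $1\le l\le p_2$, let $\zeta_{J,l}$ be independent bits that equal $1$ when $J\subset S$ and $l\in S'$, and are fair otherwise. Assume one of the following:*

*(i) the bits with $|J|\le2$ are observed, and $s'p_1\le n^{3/2}$;*

*(ii) the bits with $|J|\le1$ are observed, and $q'^2s'^3\le n^2$.*

*Then two tasks can be done in randomized polynomial time.*

*(a) From the bits, generate a data set within $o(1)$ of $P_{u,v}^{\otimes n}$ in total variation.*

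*(b) From evaluations of any rule with regret at most $\rho\lambda/M$ under $P_{u,v}$, find a set $\hat S$ such that $|\hat S\triangle S|\le Cq'(M^{-1/2}+q'^{-1/2})$ with probability $1-o(1)$.*

A polynomial-time learner is a randomized algorithm that runs in polynomial time and returns a rule that can be evaluated in polynomial time. The rule need not be linear or sparse.

**Theorem 8:** *Fix $\alpha,\sigma\in[0,1)$, an integer $b\ge2$ and $\epsilon>0$. Let $q=\lfloor n^\alpha\rfloor$, $s=\lfloor n^\sigma\rfloor$ and $p=n^b$. Assume PC$_d$ for every fixed $d$. Then no polynomial-time learner satisfies*
$$\inf_{P\in\mathcal P(q,s)}P\{\mathcal R(\hat g)\le n^{-\epsilon}r_{\rm poly}\}\ge3/4\qquad\text{for all large }n .$$
*The same holds for the index error of a polynomial-time estimator. If $2\alpha+3\sigma\le2$, only PC$_2$ is needed.*

The rates $r_{\rm poly}$ and $r_*$ differ by a power of $n$ exactly when $\alpha>0$ and $\sigma>\max(\alpha,1/2)$. The source of the gap is the matrix $E(YUV^T)$, which is close to $\lambda uv^T$. It contains a hidden block whose entries are each just below the sampling error. The block is hard to locate, but it masks treatment coefficients of size nearly $s/n$, which is far above $n^{-1/2}$ in this range.

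## 5. Conclusion

For a sparse linear contrast under (A1)–(A5), a propensity model alone gives the accuracy of a randomized trial as long as $s\lesssim\sqrt{qn/\log p}$. Under the hypergraph planted clique conjecture and polynomial scaling, efficient methods keep that accuracy only until $s$ is about $\max(q,\sqrt n)$. Between these two levels, the benefit of randomization to the rate is computational.

Some questions remain. Our estimators are tuned using $q$, $s$, $K$ and $\eta$, and we have not studied them numerically. The results concern the quadratic pairwise loss, not the hinge loss. The polynomial-time guarantee for a nonlinear link assumes Gaussian covariates, while the lower bounds involving $s$ use an unknown non-Gaussian design. We do not know whether PC$_2$ implies Theorem 8 over its whole range.

## Appendix A.

This appendix proves the upper bounds. We use three facts about $\|\cdot\|_{(k)}$:
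$$|z^T\Delta|\le\|z\|_{(k)}\Big(\|\Delta\|_2+\frac{\|\Delta\|_1}{\sqrt k}\Big),\qquad \|z\|_{(q)}\le\sqrt{\frac qk}\,\|z\|_{(k)}\ \ (k\le q),\qquad \|z\|_{(k)}\le2\max_{u\in\mathcal U_k}|u^Tz|. \tag{8}$$

For the first, sort the coordinates of $\Delta$ by size and divide them into blocks of $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. The second holds because the mean of the $k$ largest squared coordinates is nonincreasing in $k$.

For the third, let $u$ be a $k$-sparse unit vector with $u^Tz=\|z\|_{(k)}$. Round its entries to multiples of $1/(2k)$. This moves it by at most $1/4$, so after normalization its inner product with $z$ is at least $\frac35\|z\|_{(k)}$. Note also that $|\mathcal U_k|\le\{p(4k+1)\}^k\le p^{2k}$ for $k\le n$.

**Lemma A.1:** *Let $F$ be a function of one observation with $\|F\|_{L^r}\le C_r$ for every $r$. Let $\mathcal H$ be a set of at most $e^t$ functions with sub-exponential norm at most $C$, where $\log n\le t\le Cn^{1-\eta}$. For each fold $j$, with probability at least $1-C/n$,*
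$$\max_{H\in\mathcal H}|(P_j-E)(FH)|\le C\sqrt{t/n}.$$

*Proof.* Put $L=n^{\eta/2}$ and $\bar F=FI(|F|\le L)$. Markov's inequality with a high moment gives $P(|F|>L)\le Cn^{-2}$. Hence truncation leaves the sample unchanged with probability at least $1-C/n$. By the Cauchy–Schwarz inequality, it changes each mean by at most $C/n$. For integers $r\ge2$,
$$E|\bar FH|^r\le L^{r-2}\|F\|_{L^4}^2\|H\|_{L^{2r}}^r\le r!\,C^rL^{r-2}.$$
Bernstein's inequality and a union bound give a deviation of at most $C(\sqrt{t/n}+Lt/n)$ with probability at least $1-2e^{-t}$. Finally, $L\sqrt{t/n}\le C$. ∎

**Proof of Lemma 1.** This is the restricted strong convexity argument of Negahban et al. (2012). For a unit vector $v$, put
$$f_v=\min\{(v^TX)^2,L^2\}\,I(|\gamma^TX|\le L).$$
By (A1) and (A2), $Ef_v\ge1/(2K)$ when $L$ is a large constant. Consider all unit $v$ with $\|v\|_1\le4\sqrt{q+s}$. Symmetrization and contraction give
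$$E\sup_v|(P_j-E)f_v|\le C\sqrt{(q+s)\log p/n}=o(1).$$
By the bounded differences inequality, $\inf_vP_jf_v\ge1/(4K)$ with probability at least $1-e^{-cn}$. Taking $j=3$ proves the claim about $\hat\Sigma$.

Write $\lambda_0=C_0\sqrt{\log p/n}$. With probability at least $1-C/n$, we have $\|P_1\{(A-\pi)X\}\|_\infty\le\lambda_0/2$. Suppose that $\gamma+\Delta$ has penalized loss no larger than that of $\gamma$. Let $B(\Delta)$ be the remainder after linearizing the unpenalized loss at $\gamma$, and let $S$ be the support of $\gamma$. Then
$$0\le B(\Delta)\le\tfrac32\lambda_0\|\Delta_S\|_1-\tfrac12\lambda_0\|\Delta_{S^c}\|_1,$$
so $\|\Delta\|_1\le4\sqrt s\,\|\Delta\|_2$.

The second derivative of $\log(1+e^x)$ is bounded below on $[-2L,2L]$, and its linearization remainder increases away from the point of expansion. For $0<\|\Delta\|_2\le1$, it follows that
$$B(\Delta)\ge c\|\Delta\|_2^2\,P_1f_{\Delta/\|\Delta\|_2}\ge c\|\Delta\|_2^2 .$$
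Hence $\|\Delta\|_2\le C\lambda_0\sqrt s=o(1)$. By convexity, every point on the segment from $\gamma$ to $\hat\gamma$ has penalized loss no larger than that of $\gamma$. The segment therefore cannot reach distance 1 from $\gamma$, and the bounds hold at $\hat\gamma$. ∎

**Proof of Lemma 2.** Condition on the data outside folds 2 and 3, and suppose that $\delta$ satisfies the bounds in Lemma 1. Then $\|\hat\gamma\|_2\le K+1$. By (A1), the reciprocals of $\pi$, $1-\pi$ and $\hat h$ have bounded moments of every order. We have $\mu_1=E(AY/\pi\mid X)$, with a similar formula for $\mu_0$. By (A3), the variables $D,m,m_1,\hat w,\tilde Y$ therefore also have bounded moments of every order.

We first show that $\omega_i=m(X_i)g(X_i)$ is feasible in (2). Apply Lemma A.1 with $H=g(X)u^TX$, for $g\in\mathcal G$ and $u\in\mathcal U_s$. With (8), this gives, for all $g$,
$$\|(P_3-E)(\hat hmgX)\|_{(s)}+\|(P_2-E)(\tilde YgX)\|_{(s)}\le C\sqrt{(t+s\log p)/n}.$$
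Since $|\pi-\hat\pi|\le|\delta^TX|$, equation (1) and Hölder's inequality give
$$\|E(\tilde YgX)-E(\hat hmgX)\|_2=\sup_{\|u\|_2=1}\big|E\{(\pi-\hat\pi)m_1g\,u^TX\}\big|\le C\|\delta\|_2 .$$
These bounds prove feasibility for large $C_1$. Lemma A.1 with $F=m^2$ and $H=g^2$ gives $P_3(m^2g^2)\le C$. The solution of (2) thus satisfies
$$P_3\omega^2\le C,\qquad \|E(\hat hmgX)-P_3(\omega\hat hX)\|_{(s)}\le2\tau . \tag{9}$$

By Taylor's theorem, $\pi-\hat\pi=\hat h\,\delta^TX+R$ with $|R|\le(\delta^TX)^2$. Using (1) and (3),
$$\begin{aligned}\hat\Psi(g)-\Psi(g)={}&(P_3-E)(\hat wg)-P_3\{\omega(A-\pi)\}\\&+\delta^T\{E(\hat hmgX)-P_3(\omega\hat hX)\}+E(mgR)-P_3(\omega R).\end{aligned}$$
We bound the five terms uniformly in $g$.

1. The first is at most $C\sqrt{t/n}$ by Lemma A.1.
2. The weights use fold 3 only through its covariates. Given those covariates and fold 2, the variables $A_i-\pi(X_i)$ in fold 3 are independent, centered and bounded. Hoeffding's inequality and a union bound limit the second term to $C\sqrt{t/n}\,(P_3\omega^2)^{1/2}\le C\sqrt{t/n}$.
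3. By (8), (9) and Lemma 1, the third is at most $10\tau\|\delta\|_2\le C(\sqrt{t/n}+s\log p/n)$.
4. By Hölder's inequality, the fourth is at most $C\|\delta\|_2^2$.
5. Chebyshev's inequality gives $P_3(\delta^TX)^4\le C\|\delta\|_2^4$. By (9) and the Cauchy–Schwarz inequality, the fifth is at most $C\|\delta\|_2^2$.

Each event used has probability at least $1-C/n$, and $\|\delta\|_2^2\le Cs\log p/n$. ∎

**Proof of Theorem 3.** We have $\|\beta^*\|_2\le C\|D\|_{L^2}\le C$. Lemma A.1 therefore gives
$$\max_{u\in\mathcal U_k}|u^T(\hat\Sigma-\Sigma)\beta^*|\le C\sqrt{k\log p/n}.$$
Since $\Psi(g_u)=u^T\Sigma\beta^*$, Lemma 2 shows that $\beta^*$ is feasible in (4).

Put $\Delta=\hat\beta_k-\beta^*$. From $\|\hat\beta_k\|_1\le\|\beta^*\|_1$ and (A4), we get $\|\Delta\|_1\le2\sqrt q\,\|\Delta\|_2$. Both vectors are feasible, so (8) gives $\|\hat\Sigma\Delta\|_{(k)}\le4\tau_k$. By Lemma 1 and (8),
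$$c\|\Delta\|_2^2\le\Delta^T\hat\Sigma\Delta\le3\|\Delta\|_2\,\|\hat\Sigma\Delta\|_{(q)}\le12\sqrt{q/k}\;\tau_k\|\Delta\|_2 . \tag{10}$$
This proves the first bound.

For the second, (1) gives $\|E(\hat wX)-\Sigma\beta^*\|_2\le C\|\delta\|_2$. Lemma A.1 over $\mathcal U_q$ bounds both $\|(P_3-E)(\hat wX)\|_{(q)}$ and $\|(\hat\Sigma-\Sigma)\beta^*\|_{(q)}$ by $C\sqrt{q\log p/n}$. Hence $\beta^*$ is feasible in (5). The first two inequalities of (10), with $\Delta=\tilde\beta-\beta^*$, finish the proof. ∎

**Proof of Theorem 4.** We use the Vapnik–Chervonenkis inequalities (Devroye et al., 1996, Chapter 12) in the following form. Suppose that a class of sets induces at most $e^t$ labelings on any $n$ points, where $t\ge\log n$. With probability at least $1-C/n$, its empirical probabilities on a fold are uniformly accurate to $C\sqrt{t/n}$, and each of its sets that misses the fold has probability at most $Ct/n$.

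(a) We first show that some threshold on $\hat\beta^TX$ has regret at most $C\|\hat\beta-\beta^*\|_2$. In case (L), this is (6).

In case (G), an optimal rule is $I(Z>z_0)$ for some $z_0\in[-\infty,\infty]$. Let $\hat Z$ be the standardized version of $\hat\beta^TX$, and write its correlation with $Z$ as $\cos\theta$, with $\theta\in[0,\pi]$. The two indicators $I(Z>z_0)$ and $I(\hat Z>z_0)$ have the same mean, so
$$\begin{aligned}\mathcal R\{I(\hat Z>z_0)\}&=\int\{P(Z>r,Z>z_0)-P(Z>r,\hat Z>z_0)\}\,dQ(r)\\&\le\int P(Z>r,\hat Z\le r)\,dQ(r).\end{aligned}$$
To see the inequality, note that the integrand equals $P(Z>r,\hat Z\le z_0)$ for $r\ge z_0$ and $P(Z\le r,\hat Z>z_0)$ for $r<z_0$, and that $(Z,\hat Z)$ is exchangeable.

The derivative of $P(Z>r,\hat Z>r)$ in the correlation $\varrho$ is the bivariate normal density at $(r,r)$. This is at most $e^{-r^2/2}/(2\pi\sqrt{1-\varrho^2})$. Integrating gives $P(Z>r,\hat Z\le r)\le\theta e^{-r^2/2}/(2\pi)$. With $\phi$ the standard normal density, $\int\phi\,dQ=b_Q$, so the regret is at most $\theta b_Q/\sqrt{2\pi}$.

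The standard deviation of $(\hat\beta-\beta^*)^TX$ is at least $b_Q\sin\{\min(\theta,\pi/2)\}\ge b_Q\theta/\pi$, which proves the claim. If $\hat\beta^TX$ is constant, apply the same calculation with an independent standard normal $\hat Z$. It bounds the regret of a mixture of the two constant rules, and hence that of the better one.

By the inequalities above, applied to intervals, some candidate rule differs from this threshold rule with probability at most $C\log n/n$. By the Cauchy–Schwarz inequality, this costs at most $C\sqrt{\log n/n}$. By Lemma 2, choosing among the candidates costs at most $C(\sqrt{\log n/n}+s\log p/n)$. Both terms are dominated by either bound in Theorem 3.

(b) Keep one $q$-sparse rule for each labeling that such rules induce on fold 1. By Sauer's lemma, there are at most $p^{2q}$. Every $q$-sparse rule differs from its representative with probability at most $Cq\log p/n$, so their regrets differ by at most $C\sqrt{q\log p/n}$. Maximize $\hat\Psi$ over the representatives and apply Lemma 2.

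For concordance, note that $\mathcal C(\beta)=E[D(X)\operatorname{sgn}\{\beta^T(X-X')\}]$. Divide fold 1 into pairs, and keep one $q$-sparse $\beta$ for each pattern of these signs. There are at most $p^{3q}$ patterns. As before, passing to a representative changes $\mathcal C$ by at most $C\sqrt{q\log p/n}$.

The function $g^\beta(x)=P_1\operatorname{sgn}\{\beta^T(x-X)\}$ is within $C\sqrt{q\log p/n}$ of its population version, uniformly over $x$ and $q$-sparse $\beta$. The same bound thus holds for $|\Psi(g^\beta)-\mathcal C(\beta)|$. Maximize $\hat\Psi(g^\beta)$ over the representatives and apply Lemma 2. ∎

## Appendix B.

This appendix proves the statistical lower bound. Let $P_0$ be the law under which $U$ is uniform on the whole cube, $V=W$, and the other variables are as in Section 4.1. Since $\|N(\xi v,I)-N(0,I)\|_{TV}\le|\xi|$ and $P_0(\lambda|u^TU|>1)\le2e^{-1/(2\lambda^2)}$, the laws of one observation satisfy
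$$\|P_{u,v}-P_0\|_{TV}\le C(\lambda+\rho). \tag{11}$$

**Proof of Lemma 5.** Put $V_1=v^TV$. The part of $V$ orthogonal to $v$ is independent of $(U,T,Y,V_1)$. Given $(U,T)$,
$$V_1\sim N\{\rho T(1+a^2),\ 1+a^2\}.$$
The log ratio of these densities for $T=1$ and $T=-1$ is $2\rho V_1$. Since $T$ is a fair sign independent of $U$, this is the log odds of treatment.

Given $(U,T)$, the pair $(Y,V_1)$ is Gaussian with covariance $a$. Therefore
$$E(Y\mid X,A)=\frac{a}{1+a^2}\{V_1-\rho T(1+a^2)\}=\frac{aV_1}{1+a^2}-\rho Ta ,$$
and $D=-2\rho a$. This proves (A2), (A4) and (L). Condition (A3) holds because $Y$ is standard normal.

It remains to check (A1). The event removed by conditioning $U$ is symmetric and has probability at most $2e^{-8}$. Hence $U$ is centered and sub-Gaussian with an absolute constant. A Rademacher sum of unit variance has fourth moment at most 3, so $E(UU^T)\succeq(1-\sqrt{6e^{-8}})I\succeq I/2$. Since $|a|\le1$, the vector $V$ is also sub-Gaussian with an absolute constant. Finally, $E(V\mid U)=0$ and $E(VV^T)\succeq I$. ∎

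**Proof of Theorem 6.** By (6), it suffices to treat regret. We bound the two terms of $r_*$ separately.

*The first term.* Let the nonconstant covariates $\tilde X$ be standard normal, let $\pi=1/2$, and set $Y=A\rho\,u^T\tilde X+N(0,1)$. Here $u=1_S/\sqrt q$ for a set $S$ of size $q$. A uniformly random such set meets a given one in more than $q/2$ points with probability at most $2^q\{q/(p-1)\}^{q/2}$. A greedy choice thus gives $\exp(cq\log p)$ vectors $u$ with pairwise inner products at most $1/2$.

For two of these vectors, the event $\{u^T\tilde X>1,\ u'^T\tilde X<-1\}$ has probability at least $c$. The regrets of any rule under the two laws therefore sum to at least $c\rho$. The Kullback–Leibler divergence between the two samples is at most $n\rho^2$. Take $\rho^2$ to be a small multiple of $q\log p/n$ and apply Fano's inequality.

*The second term.* Use Lemma 5 with $p_1=1$, $u=1$, $p_2=p-2$ and
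$$\lambda^2=\rho^2=\frac{\eta s\log p}{12n}.$$
Let $v=1_S/\sqrt s$ for a uniformly random set $S$ of size $s$. The variables $(U_i,T_i,Y_i)$ have the same law as under $P_0$, and $\sum_i\xi_i^2\le6n\rho^2$ with probability tending to one. Condition on such values. With $S_1,S_2$ independent copies of $S$, the chi-squared divergence of the mixture law of $(V_i)_{i\le n}$ from the standard normal law satisfies
$$1+\chi^2=E\exp\Big(\frac{|S_1\cap S_2|}{s}\sum_i\xi_i^2\Big)\le\Big(1+\frac{s\,p^{\eta/2}}{p-2}\Big)^s\to1 .$$
The inequality compares sampling without and with replacement (Hoeffding, 1963). The limit holds because $s^2\le p^{1-\eta}$. Thus the mixture of $P_{u,v}^{\otimes n}$ is within $o(1)$ of $P_0^{\otimes n}$ in total variation. The same is true of the second mixture obtained by replacing $Y$ with $-Y$.

The contrasts in the two mixtures are $-2\rho^2U$ and $2\rho^2U$. Put $e(g)=P_0\{g(X)\ne I(U<0)\}$. By (11), the corresponding regrets are $2\rho^2\{e(g)+o(1)\}$ and $2\rho^2\{1-e(g)+o(1)\}$, uniformly in $g$ and $v$. Under $P_0^{\otimes n}$, one of the events $\{e(\hat g)\ge1/2\}$ and $\{e(\hat g)\le1/2\}$ has probability at least $1/2$. Under one of the mixtures, the regret therefore exceeds $\rho^2/2$ with probability at least $1/2-o(1)$. ∎

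## Appendix C.

This appendix proves the computational lower bound. Constants here may also depend on the fixed exponents.

**Proof of Lemma 7.** (a) We first convert bits to Gaussian variables, following Ma and Wu (2015). Let $\phi_1$ be the density of $N(1/\log n,1)$. Replace each bit 1 by a draw from $\phi_1$. Replace each bit 0 by a draw from the density proportional to $(2\phi-\phi_1)_+$, using rejection sampling. Since $\int(\phi_1-2\phi)_+\le e^{-c\log^2n}$, a fair bit yields a variable within $Ce^{-c\log^2n}$ of $N(0,1)$ in total variation.

There are polynomially many bits. Up to total variation $o(1)$, we thus obtain independent vectors, with coordinates indexed by $J$,
$$G_l\sim N\Big(\frac{I(l\in S')}{\log n}\,\vartheta,\ I\Big),\qquad \vartheta_J=I(J\subset S),\qquad 1\le l\le p_2 .$$

Draw $(U_i,T_i,Y_i)$ for $i\le n$ as under $P_0$. Omitting the conditioning on $U_i$ costs at most $2ne^{-M^2/2}=o(1)$ in total variation, since $\lambda\le1/M$. Because $U_{ij}^2=1$, equation (7) expands as
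$$\xi_i=\rho(1+\lambda^2)T_i+\frac{\lambda}{\sqrt{q'}}\sum_{j\in S}Y_iU_{ij}+\frac{2\rho\lambda^2}{q'}\sum_{\{j,j'\}\subset S}T_iU_{ij}U_{ij'} , \tag{12}$$
where the last sum is over unordered pairs of distinct indices.

In case (i), define a matrix $B$ with $n$ rows and columns indexed by $J$:
$$B_{i,\emptyset}=\frac{(1+\lambda^2)\log n}{M\sqrt n}T_i,\qquad B_{i,\{j\}}=\frac{\log n}{M\sqrt n}Y_iU_{ij},\qquad B_{i,\{j,j'\}}=\frac{2s'\log n}{M^3n^{3/2}}T_iU_{ij}U_{ij'} .$$
This matrix can be computed without knowing $S$ or $S'$. By (12), $B\vartheta/\log n=\xi/\sqrt{s'}$.

We next bound its operator norm. A matrix with $n$ independent isotropic rows in $\{-1,1\}^k$ has norm at most $\sqrt n+C\sqrt{k\log(kn)}$ with probability at least $1-1/n$ (Vershynin, 2012, Theorem 5.41). This applies to the matrices $(U_{ij})$ and $(U_{ij}U_{ij'})$. Also, $\max_i|Y_i|\le2\sqrt{\log n}$ with probability $1-o(1)$. Since $p_1\le n$, the three blocks of $B$ have norms at most
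$$\frac{2\log n}{M},\qquad \frac{C\log^2n}{M},\qquad \frac{C\log^2n}{M^3}\cdot\frac{s'(\sqrt n+p_1)}{n^{3/2}} .$$
All three tend to zero, so $\|B\|\le1/2$ with probability $1-o(1)$.

On this event, draw independent $W_l'\sim N(0,I_n-BB^T)$ and let the $l$-th column of the confounder matrix be $BG_l+W'_l$. Given $(U_i,T_i,Y_i)_{i\le n}$, these columns are independent with laws $N(v_l\xi,I_n)$, exactly as in (7). Adding the intercept and padding completes case (i).

In case (ii), omit the third block of $B$. This changes the conditional mean of the confounder matrix by a matrix whose squared Frobenius norm is $\rho^2\sum_i(a_i^2-\lambda^2)^2$. Its expectation is at most
$$2n\rho^2\lambda^4=2M^{-6}q'^2s'^3/n^2=o(1).$$
The conditional covariance is still the identity, so the additional total variation error is $o(1)$.

(b) By Lemma 5,
$$\mathcal R(g)=2\rho\lambda\,E\big[|u^TU|\,I\{1-2g(X)\ne\operatorname{sgn}(u^TU)\}\big].$$
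Under $P_{u,v}$, a disagreement with $|u^TU|>M^{-1/2}$ therefore has probability at most $M^{-1/2}$. The bound $C/\sqrt{q'}$ on the largest binomial probability gives $P_0(|u^TU|\le M^{-1/2})\le C\varepsilon$, where $\varepsilon=M^{-1/2}+q'^{-1/2}$. By (11),
$$P_0\{1-2g(X)\ne\operatorname{sgn}(u^TU)\}\le C\varepsilon .$$

Let $z=E_0[\{1-2g(X)\}U]$ and $z^*=E_0\{\operatorname{sgn}(u^TU)U\}$. Bessel's inequality gives $\|z-z^*\|_2^2\le C\varepsilon$. By symmetry, $z^*=(E_0|u^TU|)\,u$. Hölder's inequality and the fourth moment bound give $E_0|u^TU|\ge1/\sqrt3$.

We can sample from $P_0$. With polynomially many evaluations of $g$, we can therefore estimate every $z_j$ to within $0.1/\sqrt{q'}$ with probability $1-o(1)$. Let $\hat S$ contain the indices whose estimates exceed $0.3/\sqrt{q'}$. Every $j\in\hat S\triangle S$ has $|z_j-z_j^*|\ge0.1/\sqrt{q'}$, so $|\hat S\triangle S|\le Cq'\varepsilon$. ∎

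**Proof of Theorem 8.** By (6), it suffices to treat regret. If $\alpha=0$ or $\sigma\le\max(\alpha,1/2)$, then $r_{\rm poly}\le C\sqrt{\log p}\;r_*$, and Theorem 6 applies. Otherwise, put $\bar\alpha=\min(\alpha,1-\sigma)\in(0,1/2)$. Then
$$r_{\rm poly}\le C\,n^{\bar\alpha/2+\sigma-1}\log n . \tag{13}$$
Suppose that a learner with the stated guarantee exists. We use it to detect a planted clique.

*Parameters.* Fix a large integer $L\ge8/\epsilon$. For a large integer $N$, set
$$n=N^L,\quad M=N,\quad k_1=\lfloor2\bar\alpha L\rfloor,\quad k_2=\lfloor2\sigma L\rfloor,\quad d=2k_1+k_2+1,\quad \kappa=\lfloor N^{1/2-1/L}\rfloor .$$
Let $p_1=N^{k_1}$, $p_2=N^{k_2}$, $q'=\kappa^{k_1}$ and $s'=\kappa^{k_2}$. For large $N$,
$$N^{-3}n^{\bar\alpha}\le q'\le n^{\bar\alpha},\qquad N^{-3}n^\sigma\le s'\le n^\sigma,\qquad p_1\le n^{2\bar\alpha},\qquad p_2\le n^{2\sigma}.$$
Since $\bar\alpha+\sigma\le1$ and $\bar\alpha<1/2$, we have $q's'\le n$, $p_1\le n$ and $s'p_1\le n^{3/2}$. Also $1+p_1+p_2\le p$, $q'\le q$ and $s'\le s$. By (13),
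$$\rho\lambda/M=N^{-3}\sqrt{q'}\,s'/n\ge N^{-15/2}n^{\bar\alpha/2+\sigma-1}\ge n^{-\epsilon}r_{\rm poly}. \tag{14}$$

*The bits.* The input is a $d$-uniform hypergraph on $N+d_0$ vertices, possibly with a planted clique of size $\kappa+d_0$. Here $d_0$ is a constant chosen below. We repeat the following steps for every choice of $d_0$ vertices, which we call tags.

Identify the $p_1$ row indices with words of length $k_1$ in the other $N$ vertices. Identify the $p_2$ column indices with words of length $k_2$. A pair $(J,l)$ with $|J|\le2$ involves a set $e$ of between $1$ and $d-1$ vertices. The number of pairs involving the same set is bounded in terms of $d$. For large enough $d_0$, we can therefore complete $e$ to a different $d$-set for each such pair by adding tags. Let $\zeta_{J,l}$ indicate whether that $d$-set is an edge.

Suppose that a clique is planted, condition on its vertex set, and consider one choice of tags inside it. Let $S$ and $S'$ be the row and column words that use only the remaining $\kappa$ clique vertices. The bits correspond to distinct $d$-sets, so they have the law required in Lemma 7(i).

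*The test.* Generate a study by Lemma 7(a), run the learner, and compute $\hat S$ by Lemma 7(b). Draw $\ell=\lceil\log^2N\rceil$ words uniformly from $\hat S$, and take the first vertex of each. Declare a planted clique if, for some choice of tags, these $\ell$ vertices are distinct and form a clique.

Under the null, the expected number of cliques of size $\ell$ is at most $(N+d_0)^\ell2^{-\binom\ell d}=o(1)$. The type I error therefore tends to zero.

Under the alternative, $P_{u,v}\in\mathcal P(q,s)$. By (14) and Lemma 7, we have $|\hat S\triangle S|\le q'N^{-c}$ with probability at least $3/4-o(1)$. On this event, all the sampled words lie in $S$ and have distinct first vertices, except with probability $O(\ell N^{-c}+\ell^2/\kappa)=o(1)$. The two errors sum to at most $1/4+o(1)$, contradicting PC$_d$.

*Ordinary graphs.* Suppose in addition that $2\alpha+3\sigma\le2$, so that $\bar\alpha=\alpha$ and $\alpha+\sigma<1$. The input is now a graph on $N$ vertices. For a small fixed $\epsilon_1>0$, set
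$$M=N^{\epsilon_1},\qquad \kappa=\lfloor\sqrt N/M\rfloor,\qquad n=\lceil N^{1/(2\sigma)}\rceil,\qquad p_1=\lfloor n^\alpha\sqrt N\rfloor ,$$
where $\kappa$ is the size of the planted clique. Then $p_1\le n$, $p_1=o(N)$ and $N\le p$.

Try each vertex as the single tag. Choose $p_1$ of the other vertices at random as rows, and use the rest as columns. Let $\zeta_{\emptyset,l}$ record the edge between the tag and $l$, and let $\zeta_{\{j\},l}$ record the edge between $j$ and $l$.

If the tag lies in the clique, let $S$ and $S'$ be the clique vertices among the rows and columns. For small $\epsilon_1$, Chebyshev's inequality for the hypergeometric law gives $q'\asymp n^\alpha/M\ge n^c$ and $s'\asymp n^\sigma/M$ with probability $1-o(1)$. We try every possible value of $q'$, with $s'=\kappa-1-q'$.

For the correct values, $q'\le q$, $s'\le s$, $q's'\le n$ and $q'^2s'^3\le n^2$, so Lemma 7(ii) applies. Moreover,
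$$\rho\lambda/M\asymp M^{-9/2}n^{\alpha/2+\sigma-1},$$
which exceeds $n^{-\epsilon}r_{\rm poly}$ when $\epsilon_1$ is small. The same test, now sampling vertices from $\hat S$, contradicts PC$_2$. ∎
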